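# Minimax Rates for the Fractal Dimension of a Hölder Function via Wavelet Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fractal dimension of a rough curve must often be read from noisy samples. Wang (1997) proved that thresholded wavelet coefficients recover it consistently, provided that it obeys a coefficient formula which can fail. We consider $n$ equally spaced observations with Gaussian errors of known variance, and shrinkage in the Haar basis or a similarly localized basis. For every Hölder function whose box dimension exists, we recover the dimension from the graph of the shrinkage estimate. Suppose that the Hölder exponent is $\beta$, the dimension is $2-\alpha>1$, and the mean oscillation at dyadic scale $\epsilon$ follows a power law with relative error $O(\epsilon^\rho)$, $\rho>0$. Then the error is at most of order $(\log n/n)^{\beta\rho/\{(2\beta+1)(\alpha+\rho)\}}$. If the power law holds only up to constant factors, the order is $1/\log n$. When the constant in the power law condition is large enough, both rates are locally minimax, logarithms included.

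**Keywords:** BOX DIMENSION; MINIMAX RATE; OSCILLATION; ROUGH FUNCTION; WAVELETS.

**Running Title:** Minimax Rates for Fractal Dimension.

## 1 Introduction

Surface profiles, turbulent signals and price records remain irregular under magnification, and the box dimension of the graph is a standard summary of this irregularity. It is a property of small scales, which are the scales that measurement noise destroys. It is therefore natural to ask how accurately a denoised curve retains the dimension, and whether any other use of the data could do better.

Wavelet shrinkage (Donoho and Johnstone 1994; Donoho, Johnstone, Kerkyacharian and Picard 1995) was studied from this point of view by Wang (1997). He assumed that the dimension is determined by the sums of absolute wavelet coefficients, and proved that the thresholded sums at suitable levels estimate it consistently. He left open the rate of convergence and the efficiency of regression across levels. The assumed formula does not hold for all Hölder functions; see Jaffard (1998) and Kamont and Wolnik (1999) on wavelet descriptions of box dimension, and Section 6 for an example.

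Rates are well understood for Gaussian sample paths (Hall and Wood 1993; Gneiting, Ševčíková and Percival 2012). In particular, Gloter and Hoffmann (2007) found the optimal rate $n^{-1/(4H+2)}$ for the index $H>1/2$ of a fractional Brownian motion observed with noise. For deterministic functions, Han and Schied (2021) and Cont and Das (2026) estimate a roughness index defined by power variations, from observations that are exact or, in the latter paper, have small errors. That index need not determine the box dimension. Cholaquidis, Cuevas and Pateiro-López (2024) treat consistent estimation of the dimension of a set from random points in it. We know of no earlier minimax result for the box dimension of a deterministic regression function.

The present paper measures the oscillations of the wavelet estimate itself. Theorem 1 proves consistency for every Hölder function that has a dimension, without the coefficient formula. It also shows that this method is consistent whenever Wang's statistic is, provided that the level grows faster than $\log\log n$. Theorem 2 gives rates under a power law condition on the oscillations, together with data-driven choices of level. The main result, Theorem 3, shows that no estimator has a better rate over these classes when their scaling constant is large enough.

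The upper bounds rest on the classical uniform error bound for wavelet shrinkage. The lower bound needs functions whose oscillations are prescribed at all scales at once and whose differences are hidden from the data. For this we adapt the parity construction that Naor and Shamir (1995) introduced for visual secret sharing.

Sections 2 and 3 fix notation for dimension and wavelets. Section 4 treats the wavelet estimate, and Section 5 proves the lower bound. Section 6 contains two examples, and Section 7 discusses the limits of the results.

## 2 Fractal Dimension

A *$j$-cell* is an interval $[k2^{-j},(k+1)2^{-j}]\subset[0,1]$. For a continuous function $g$ on $[0,1]$, let $\mathrm{osc}(g,I)=\max_I g-\min_I g$ and

$$S_j(g)=\sum_{j\text{-cells }I}\mathrm{osc}(g,I),\qquad V_j(g)=2^{-j}S_j(g). \tag{1}$$

These are seminorms. With TV denoting total variation, they satisfy

$$V_{j+1}(g)\le V_j(g)\le 2\|g\|_\infty,\qquad S_j(g)\le S_{j+1}(g)\le \mathrm{TV}(g). \tag{2}$$

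Define the dimension at level $j$ and the slope at level $j$ by

$$D_j(g)=2+\frac{\log_2V_j(g)}{j},\qquad d_j(g)=2+\log_2\frac{V_{j+1}(g)}{V_j(g)}, \tag{3}$$

and set both equal to 1 if $g$ is constant. By (2), $d_j(g)\in[1,2]$. These are dyadic forms of the variation method of Dubuc et al. (1989).

The graph of $g$ meets between $4^jV_j(g)$ and $4^jV_j(g)+2^{j+1}$ mesh squares of side $2^{-j}$ (Falconer 1990, Proposition 11.1). Its box dimension is therefore $\Delta(g)=\lim_jD_j(g)$, either side existing when the other does.

We use the Hölder condition

$$|f(x)-f(x')|\le L|x-x'|^\beta,\qquad x,x'\in[0,1], \tag{4}$$

and the following condition on the speed at which the dimension emerges: for some $c\in[-M,M]$,

$$|\log_2V_j(f)+\alpha j-c|\le M2^{-\rho j},\qquad j\ge0. \tag{5}$$

For $0<\beta\le\alpha<1$ and $\rho\ge0$, let $\mathcal F(\alpha,\beta,\rho)$ be the class of functions satisfying (4) and (5). The constants $L$ and $M$ are suppressed in the notation. Every member has dimension $2-\alpha$. When $\rho=0$, condition (5) says only that $V_j(f)\asymp2^{-\alpha j}$.

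Wang (1997) gave as sufficient conditions for his theorem that (4) hold with $\beta=\alpha$ and that, for some $p\ge1$, $c'>0$ and all small $h$,

$$\int_h^{1-h}|f(x+h)-f(x-h)|^p\,dx\ge c'h^{\alpha p}.$$

For $h=2^{-j}$ this integral is at most $3V_j(f)\{L(2h)^\alpha\}^{p-1}$. For $\alpha<1$ these conditions thus place $f$ in $\mathcal F(\alpha,\alpha,0)$ for some $M$.

## 3 Wavelets

Let $n=2^J$, $x_i=i/n$ and $\langle g,g'\rangle=n^{-1}\sum_{i=1}^ng(x_i)g'(x_i)$. We identify a vector in $\mathbb R^n$ with its linear interpolant, taken to be constant on $[0,1/n]$.

Let the vectors $\psi_{j,k}$, $0\le j<J$, $0\le k<2^j$, together with the constant 1, form an orthonormal basis. We assume throughout that, for a constant $A$ independent of $n$,

$$\psi_{j,k}=0\ \text{ outside }\ I_{j,k}=[(k-A)2^{-j},(k+A)2^{-j}]\cap[0,1],\qquad \mathrm{TV}(\psi_{j,k})\le A2^{j/2}. \tag{6}$$

The discrete Haar basis satisfies (6) with $A=4$. The letter $C$ denotes positive constants that do not depend on $n$ or on the level.

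Since $\psi_{j,k}$ has mean zero, (6) gives $\|\psi_{j,k}\|_\infty\le A2^{j/2}$, and hence $\sum_k|\psi_{j,k}|\le C2^{j/2}$. Subtracting a constant from $g$ on $I_{j,k}$ gives

$$|\langle g,\psi_{j,k}\rangle|\le C2^{-j/2}\,\mathrm{osc}(g,I_{j,k}),\qquad 2^{j/2}\sum_k|\langle g,\psi_{j,k}\rangle|\le CS_j(g). \tag{7}$$

The hypothesis of Wang (1997) is the formula

$$\Delta(f)=\frac32+\lim_{j\to\infty}\frac1j\log_2\sum_k|\vartheta_{j,k}|, \tag{8}$$

where $\vartheta_{j,k}$ are the wavelet coefficients of $f$ in $L^2[0,1]$. It asks that the continuous analogue of the second inequality in (7) be sharp up to a factor $2^{o(j)}$. We do not assume (8).

## 4 Fractal Dimension of the Wavelet Estimate

The observations are

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{9}$$

with independent $N(0,\sigma^2)$ errors and known $\sigma>0$. Put $\theta_{j,k}=\langle f,\psi_{j,k}\rangle$ and $y_{j,k}=\langle y,\psi_{j,k}\rangle$. Let $\hat\theta_{j,k}$ be the result of soft or hard thresholding of $y_{j,k}$ at $t_n=\sigma(2\log n/n)^{1/2}$. The wavelet estimate is

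$$\hat f=\bar y+\sum_{j,k}\hat\theta_{j,k}\psi_{j,k}.$$

Wang's theorem, stated for Daubechies wavelets, assumes (8) and takes $j_n\to\infty$ with $j_n\le J/\{5-2\Delta(f)+\eta\}$ for some $\eta>0$. Its conclusion is

$$\frac32+\frac1{j_n}\log_2\sum_k|\hat\theta_{j_n,k}|\to\Delta(f)\quad\text{in probability}. \tag{10}$$

Our rates are expressed through

$$a_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)},\qquad r_n=\begin{cases}a_n^{\rho/(\alpha+\rho)},&\rho>0,\\ 1/\log n,&\rho=0.\end{cases} \tag{11}$$

The first lemma is of a classical kind (Donoho et al. 1995). We prove it to cover both threshold rules in the sampled model.

**Lemma 1.** *Fix $L$ and $\beta_0\in(0,1]$. There are events $E_n$, determined by the errors, with $P(E_n)\to1$, on which the following hold for large $n$.*

*(i) For every $f$, $j$ and $k$, $|\hat\theta_{j,k}|\le(1+2\log n)|\theta_{j,k}|$.*

*(ii) If $f$ satisfies (4) with $\beta\in[\beta_0,1]$, then $\|\hat f-f\|_\infty\le Ca_n$ and $\mathrm{TV}(\hat f)\le CJn^{(1-\beta)/(2\beta+1)}$. Here $C$ depends only on $L,\sigma,A,\beta_0$.*

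*Proof.* The variables $z_{j,k}=y_{j,k}-\theta_{j,k}$ and $\bar\varepsilon$ are $n$ independent $N(0,\sigma^2/n)$ variables. Choose $\gamma<1$ with $\gamma^3(2\beta_0+1)>1$. Let $E_n$ be the event that all $n$ variables have absolute value at most $t_n\{1-1/(2\log n)\}$, and that $|z_{j,k}|\le\gamma t_n$ whenever $2^j\le n^{\gamma^3}$. The Gaussian tail bound gives

$$P(E_n^c)=O\{(\log n)^{-1/2}\}+O(n^{\gamma^3-\gamma^2}).$$

On $E_n$ we have $|\hat\theta_{j,k}-\theta_{j,k}|\le2t_n$ and $|\hat\theta_{j,k}|\le|\theta_{j,k}|+t_n$. Moreover $\hat\theta_{j,k}=0$ if $|\theta_{j,k}|<t_n/(2\log n)$. This proves (i).

Under (4), inequality (7) gives $|\theta_{j,k}|\le C_12^{-j(\beta+1/2)}$. Let $\ell$ be the first level at which this bound is at most $(1-\gamma)t_n$. Then $2^{-\beta\ell}\asymp2^{\ell/2}t_n\asymp a_n$.

All coefficients at levels $j>\ell$ are removed. Indeed, if $2^j\le n^{\gamma^3}$ then $|y_{j,k}|<t_n$, and otherwise $|\theta_{j,k}|\le C_1n^{-\gamma^3(\beta_0+1/2)}<t_n/(2\log n)$. Including the interpolation error, we obtain

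$$\|\hat f-f\|_\infty\le Ln^{-\beta}+C\sum_{j\le\ell}2^{j/2}t_n+C\sum_{j>\ell}2^{-\beta j}\le Ca_n .$$

Finally,

$$\mathrm{TV}(\hat f)\le A\sum_{j\le\ell}2^{3j/2}\{C_12^{-j(\beta+1/2)}+t_n\}\le CJ2^{(1-\beta)\ell},$$

and $2^\ell\le Cn^{1/(2\beta+1)}$. □

**Theorem 1.** *Let $f$ be continuous and nonconstant, with box dimension $\Delta(f)=2-\alpha$, and let $j_n\to\infty$. The following limits hold in probability.*

*(a) If $f$ satisfies (4) for some $\beta\in(0,1]$ and $\limsup j_n/J<\beta/\{\alpha(2\beta+1)\}$, then*

$$V_{j_n}(\hat f)/V_{j_n}(f)\to1\qquad\text{and}\qquad D_{j_n}(\hat f)\to\Delta(f).$$

*(b) Without any Hölder condition, if (10) holds and $j_n/\log J\to\infty$, then $D_{j_n}(\hat f)\to\Delta(f)$.*

*(c) If $f$ satisfies (4) with $\beta=\alpha\in(0,1)$ and $j_n/J\to s\in(0,\infty)$, then*

$$D_{j_n}(\hat f)\to1+\{\Delta(f)-1\}\min\Big\{1,\frac1{s\{5-2\Delta(f)\}}\Big\}.$$

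*Proof.* We work on $E_n$.

(a) By (2) and Lemma 1,

$$|V_j(\hat f)-V_j(f)|\le Ca_n\qquad\text{for all }j. \tag{12}$$

Also $\log_2\{a_n/V_{j_n}(f)\}=-\beta J/(2\beta+1)+\alpha j_n+o(J)\to-\infty$. Both assertions follow.

(b) Put $u_i=\sum_k\hat\theta_{i,k}\psi_{i,k}$. For $i\le j$, Lemma 1(i), (6), (7) and (2) give

$$S_j(u_i)\le\mathrm{TV}(u_i)\le CJS_i(f)\le CJS_j(f).$$

For $i>j$, the maximum of $|u_i|$ on a $j$-cell is at most $CJ$ times the oscillation of $f$ on the $2A2^{-j}$-neighbourhood of that cell. So again $S_j(u_i)\le CJS_j(f)$. Summing over $i$, and applying (7) to $\hat f$, we get

$$C^{-1}2^{j/2}\sum_k|\hat\theta_{j,k}|\le S_j(\hat f)\le CJ^2S_j(f).$$

Take logarithms at $j=j_n$ and use $D_j=1+j^{-1}\log_2S_j$.

(c) Here $5-2\Delta(f)=2\alpha+1$, so (a) covers $s<1/(2\alpha+1)$. For the remaining $s$, fix $s'\in(0,1/(2\alpha+1))$. By (a), (2) and Lemma 1(ii),

$$n^{(1-\alpha)s'+o(1)}=S_{\lfloor s'J\rfloor}(\hat f)\le S_{j_n}(\hat f)\le n^{(1-\alpha)/(2\alpha+1)+o(1)}.$$

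Let $s'$ increase to $1/(2\alpha+1)$. □

By (a), the single choice $j_n=\lfloor J^{1/2}\rfloor$ works for every Hölder function that has a dimension. When $\beta=\alpha$, the range in (a) is Wang's range, and (c) gives the exact loss of dimension beyond it.

We turn to rates. For $\rho>0$ define the level

$$m=\Big\lfloor\frac{\log_2(1/a_n)}{\alpha+\rho}\Big\rfloor,\qquad\text{so that}\qquad \tfrac12r_n\le a_n2^{\alpha m}\le r_n\le2^{-\rho m}\le2^\rho r_n. \tag{13}$$

Note that $m\to\infty$ and $m\le J/(2\beta+1)$.

**Theorem 2.** *Fix $L,M,\sigma$ and a compact set $\mathcal K$ of triples $(\alpha,\beta,\rho)$ with $0<\beta\le\alpha<1$ and $\rho\ge0$. There is a constant $C$ such that the following hold with probability tending to one, uniformly over these triples and over $f\in\mathcal F(\alpha,\beta,\rho)$.*

*(a) $|D_j(\hat f)-\Delta(f)|\le C/\log n$ for $j=\lfloor\beta J/3\rfloor$. If $\beta=\alpha$, this also holds for $j=\lfloor J/3\rfloor$.*

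*(b) If $\rho>0$, then $|d_m(\hat f)-\Delta(f)|\le Cr_n$.*

*(c) Let $\rho>0$, and suppose that one of the following is known: the value of $\rho$, the value of $\beta$, or the fact that $\beta=\alpha$. Then $|d_{\hat m}(\hat f)-\Delta(f)|\le Cr_n$ for a data-driven level $\hat m$. The rule uses that information and one tuning constant, which depends on $L,M,\sigma,A,\mathcal K$.*

*Proof.* We work on $E_n$, with $\beta_0$ the least value of $\beta$ in $\mathcal K$. By (5) and (12),

$$|V_j(\hat f)/V_j(f)-1|\le Ca_n2^{\alpha j}\qquad\text{for all }j. \tag{14}$$

For the levels in (a), the right side tends to zero uniformly, because $2\beta+1<3$ and $\alpha<1$. Hence $|D_j(\hat f)-\Delta(f)|\le(2M+1)/j$ for large $n$, which proves (a).

Write $\hat d_j=d_j(\hat f)$. We claim that

$$|\hat d_j-\Delta(f)|\le C(2^{-\rho j}+a_n2^{\alpha j})\qquad\text{for all }j. \tag{15}$$

If the right side of (14) is at most $1/4$, this follows from (14) and (5) at levels $j$ and $j+1$. Otherwise it follows from $|\hat d_j-\Delta(f)|\le1$. Taking $j=m$ proves (b).

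For (c) we use the comparison method of Lepski (1990), with a large constant $K$. If $\rho$ is known, let $\hat m$ be the largest $j\le J$ such that $|\hat d_j-\hat d_i|\le K2^{-\rho i}$ for all $i\le j$. By (13), the right side of (15) at a level $i\le m$ is at most $C2^{-\rho i}$. So $m$ qualifies if $K$ is large enough. Then $\hat m\ge m$ and $|\hat d_{\hat m}-\hat d_m|\le K2^{-\rho m}\le Cr_n$.

In the other two cases, let $\tilde\alpha=2-D_j(\hat f)$, with the appropriate $j$ from (a). Let $\tilde\beta=\beta$ if $\beta$ is known, and $\tilde\beta=\tilde\alpha$ otherwise. By (a),

$$e_i:=(\log n/n)^{\tilde\beta/(2\tilde\beta+1)}2^{\tilde\alpha i}\asymp a_n2^{\alpha i}\qquad\text{uniformly in }0\le i\le J.$$

Let $\hat m$ be the smallest $j\le J$ such that $|\hat d_j-\hat d_i|\le Ke_i$ for $j\le i\le J$. The right side of (15) at a level $i\in[m,J]$ is at most $Ca_n2^{\alpha i}$, so again $m$ qualifies if $K$ is large enough. Then $\hat m\le m$ and $|\hat d_{\hat m}-\hat d_m|\le Ke_m\le Cr_n$. In each case (b) completes the proof. □

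## 5 Lower Bound

Since $V_j$ is an average over many cells, one might hope to estimate it more accurately than (12) allows, and so to improve on $r_n$. This is not possible.

**Theorem 3.** *Let $0<\beta\le\alpha<1$, $\rho\ge0$ and $L,\sigma>0$. There are constants $c_0\in(0,1]$ and $M_0$ such that the following holds for $M\ge M_0$. Put $\delta=c_0r_n$ and*

$$\mathcal G_n=\mathcal F(\alpha,\beta,\rho)\cup\mathcal F(\alpha+\delta,\beta+\delta,\rho).$$

*Then, with the infimum taken over all estimators in model (9),*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Delta}\ \sup_{f\in\mathcal G_n}P_f\{|\tilde\Delta-\Delta(f)|\ge\delta/2\}\ge\frac12 .$$

Changing $\alpha$ and $\beta$ by $O(1/\log n)$ changes $r_n$ by a bounded factor. Theorems 2 and 3 therefore show that, for $M\ge M_0$, $r_n$ is the minimax rate over the local class

$$\bigcup_{\alpha\le\alpha'\le\alpha+1/\log n}\mathcal F(\alpha',\beta,\rho).$$

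When $\beta=\alpha$, it is also the minimax rate over the corresponding union of the classes $\mathcal F(\alpha',\alpha',\rho)$. In both cases wavelet shrinkage attains it.

The proof uses two constructions. The first gives rough functions whose mean oscillations depend exactly linearly on a sequence of amplitudes. Let $R\ge4$ be a power of two, put $j_0=2+\log_2R$, and define

$$(G\tau)_i=\frac1{2R}\Big\{\sum_{p=0}^{R-1}\tau_{i+p}+\sum_{p=1}^{R}(2^{-p}-2^{-R})\tau_{i-p}\Big\}. \tag{16}$$

**Lemma 2.** *Let $(\tau_j)_{j\ge0}$ be positive numbers with*

$$3\cdot2^{-R}\tau_j\le\tau_{j+R}\le\tau_j/4. \tag{17}$$

*There is a continuous function $g_\tau$, vanishing outside $(0,1/2)$, with the following properties.*

*(i) $V_i(g_\tau)=(G\tau)_i$ for $i\ge j_0+R$.*

*(ii) If $\tau_j\le3\cdot2^{-aj}$ for all $j$, where $0<a\le1$, then $g_\tau$ is Hölder with exponent $a$ and a constant depending only on $R$.*

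*(iii) The values of $g_\tau$ at the design points depend only on $(\tau_j)_{j\le J}$.*

*Proof.* Divide $[0,1/2]$ into $R$ equal intervals $U_0,\dots,U_{R-1}$. On $U_r$ we construct functions $g_j$ for $j=j_0+r,\ j_0+r+R,\dots$. Each $g_j$ will be affine on the $j$-cells, with absolute increments that lie in $[\tau_j/2,3\tau_j/2]$ and have mean $\tau_j$. The first takes the values $0,\tau_j,0,\dots,\tau_j,0$ at successive multiples of $2^{-j}$.

Given $g_j$, consider a $j$-cell. After reflecting and subtracting a constant, we may suppose that $g_j$ rises from 0 to $d$ on it. Put $B=2^R$ and $\tau'=\tau_{j+R}$, and divide the cell into $B$ equal steps. At node $k=0,\dots,B$, give $g_{j+R}$ the value

$$\frac{kd}B\quad(k\text{ even}),\qquad \frac{kd}B+\tau'\quad(k\text{ odd},\ k<B/2),\qquad \frac{kd}B-\tau'\quad(k\text{ odd},\ k>B/2).$$

By (17), $2d/B\le\tau'\le d/2$. So the new values lie in $[0,d]$, and the new absolute increments are $\tau'+d/B$ and $\tau'-d/B$ equally often. This continues the induction.

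The $g_j$ converge uniformly to a function $g_\tau$ that vanishes at the ends of each $U_r$. No step changes the range on a cell of the preceding stage, so $g_\tau$ and $g_j$ have the same range on every $j$-cell in $U_r$.

Let $j<i<j+R$. An $i$-cell lies in one half of a $j$-cell, and its endpoints are even nodes. The displayed values show that its oscillation is $\tau_{j+R}+(2^{j-i}-2^{-R})d$. Thus the mean oscillation over the $i$-cells of $U_r$ is

$$\tau_{j+R}+(2^{j-i}-2^{-R})\tau_j,$$

and this is also true for $i=j+R$. For fixed $i\ge j_0+R$, the relevant $j$ runs through $i-R,\dots,i-1$ as $r$ varies. Each $U_r$ has length $1/(2R)$, which proves (i).

For (ii), the oscillation on an $i$-cell with $i\ge j_0+R$ is at most $3\tau_j/2$ for some $j\ge i-R$. Also $0\le g_\tau\le3$. So the oscillation on every $i$-cell is at most $C_R2^{-ai}$, and two points within distance $2^{-i}$ lie in the same or adjacent $i$-cells.

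For (iii), the change made in forming $g_j$ vanishes at the multiples of $2^{-(j-1)}$. □

The second construction changes the mean oscillation at exactly one level and is almost invisible. A *tent* of height $H$ on a cell is the function that equals $H$ at the midpoint, vanishes at the endpoints and outside the cell, and is affine on each half.

The arrangement of tents below is the $q$-out-of-$q$ scheme of Naor and Shamir (1995). The product identity in the proof is the XOR lemma for statistical distance (Sahai and Vadhan 2003). The bound for one randomly placed tent is standard in minimax testing (Ingster 1993).

**Lemma 3.** *Let $q\ge2$ be a power of two, let $i\ge q$ and $l\ge i+\log_2q$ be integers, let $H>0$, and let $U$ be an $(i-q)$-cell. There are random functions $h^{\rm ev}$ and $h^{\rm od}$, each a sum of $2^{q-1}+q2^{q-2}$ tents of height $H$ on distinct $l$-cells in $U$, with the following properties.*

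*(i) For every $j$, $V_j(h^{\rm ev})$ and $V_j(h^{\rm od})$ are nonrandom, and*

$$V_j(h^{\rm od})-V_j(h^{\rm ev})=2^{-i}H\,1_{\{j=i\}}.$$

*(ii) The marginal laws $P^{\rm ev}$ and $P^{\rm od}$ of the data (9), with these functions in place of $f$, satisfy*

$$\|P^{\rm ev}-P^{\rm od}\|_1\le C_q\{2^{i-l}\exp(n2^{-l}H^2/\sigma^2)\}^{q/2}.$$

*Proof.* Label the $2^{q-1}$ cells of level $i-1$ in $U$ by the vectors $e\in\{0,1\}^q$ with even sum. Put one tent at a fixed position in the left half of each. Divide the right half into $q$ equal *slots*.

Draw $u\in\{0,1\}^q$ uniformly, among the vectors with even sum for $h^{\rm ev}$ and among those with odd sum for $h^{\rm od}$. Slot $t$ of cell $e$ receives a tent if and only if $e_t\ne u_t$. Each such tent is placed independently and uniformly on one of the $N=2^{l-i}/q$ cells of level $l$ in its slot. For every $t$, half of the labels satisfy $e_t\neq u_t$, which gives the stated number of tents.

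(i) For $j\le l$, a $j$-cell has oscillation $H$ if it contains a tent and 0 otherwise. There are four cases.

* If $j<i$, every $j$-cell that overlaps the interior of $U$ contains a fixed tent.
* If $j=i$, the right half of cell $e$ is empty exactly when $e=u$. So one $i$-cell of $U$ is empty for even $u$, and none for odd $u$.
* If $i<j\le i+\log_2q$, a $j$-cell in a right half consists of a proper subset $T$ of the slots. It is empty when $e$ and $u$ agree on $T$. This happens for $2^{q-1-|T|}$ labels, whatever $u$ is.
* If $j>i+\log_2q$, each tent contributes to $S_j$ separately. It contributes $H$ if $j\le l$ and $2H$ if $j>l$.

(ii) The interior of an $l$-cell contains at most $n2^{-l}$ design points. The values of a tent at the design points, divided by $\sigma$, therefore have sum of squares at most $s^2=n2^{-l}H^2/\sigma^2$. Tents at different positions give orthogonal vectors. Hence the chi-squared divergence of the data in an occupied slot from those in an empty slot is at most $(\exp(s^2)-1)/N$. Their $L^1$ distance is at most $\{\exp(s^2)/N\}^{1/2}$.

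Given $u$, the observations interior to the slots numbered $t$ have a law $Q_{t,u_t}$ that depends only on $u_t$. These $q$ groups of observations are independent. Changing $u_t$ switches the occupancy of $2^{q-1}$ slots, so

$$\|Q_{t,0}-Q_{t,1}\|_1\le2^{q-1}\{\exp(s^2)/N\}^{1/2}.$$

The remaining observations are independent of these groups and have a common law $Q$. Therefore

$$P^{\rm ev}-P^{\rm od}=2^{1-q}\,Q\otimes\sum_u(-1)^{u_1+\dots+u_q}\bigotimes_{t=1}^qQ_{t,u_t}=2^{1-q}\,Q\otimes\bigotimes_{t=1}^q(Q_{t,0}-Q_{t,1}).$$

The $L^1$ norm of a product of signed measures is the product of their norms, which proves (ii). □

*Proof of Theorem 3.* Put $\alpha_\nu=\alpha+\nu\delta$ for $\nu=0,1$. We construct random functions $f_\nu$, every realization of which lies in $\mathcal F(\alpha_\nu,\beta+\nu\delta,\rho)$, whose marginal data laws satisfy $\|P_0-P_1\|_1\to0$. This suffices, because the two dimensions differ by $\delta$, and so every estimator satisfies

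$$\sum_{\nu=0,1}P_\nu\{|\tilde\Delta-(2-\alpha_\nu)|\ge\delta/2\}\ge1-\tfrac12\|P_0-P_1\|_1 .$$

If $\rho>0$, take $m$ from (13). If $\rho=0$, take $m=J$ and $c_0=\log2$. For large $n$ we have $\delta J\le1$ and $\alpha_1\le(1+\alpha)/2$. Constants $C$ below do not depend on $c_0\le1$.

*Step 1: choice of $R$.* Give two-sided sequences the norm $\|\tau\|=\sup_{j\in\mathbb Z}2^{\alpha_1j}|\tau_j|$. The convolution operator

$$(G_0\tau)_i=\sum_{p\ge0}\tau_{i+p}+\sum_{p\ge1}2^{-p}\tau_{i-p}$$

is bounded. Direct substitution shows that its inverse is $(G_0^{-1}v)_i=3v_i-2v_{i+1}-v_{i-1}$, which has norm at most 7. By (16),

$$\|G_0-2RG\|\le\sum_{p\ge R}2^{-\alpha_1p}+2^{-R}\sum_{p=1}^R2^{\alpha_1p}+\sum_{p>R}2^{-(1-\alpha_1)p}.$$

This tends to zero as $R\to\infty$, uniformly for $\alpha\le\alpha_1\le(1+\alpha)/2$.

Fix $R$, depending only on $\alpha$, so that this bound is at most $1/14$, $2^{\alpha R}\ge24$ and $2^{(1-\alpha)R/2}\ge18$. A Neumann series shows that $G$ is invertible, with $\|G^{-1}\|\le28R$. Moreover, (17) holds for any sequence such that, for $\nu=0$ or $\nu=1$,

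$$\tfrac12\le2^{\alpha_\nu j}\tau_j\le3\qquad\text{for all }j\ge0. \tag{18}$$

*Step 2: amplitudes.* Put

$$\tau^0_j=2^{-\alpha j},\qquad \tau^1_j=\begin{cases}2^{-\alpha j},&j\le J,\\2^{-\alpha_1j+\delta m},&j>J.\end{cases}$$

Then $1\le2^{\alpha_\nu j}\tau_j^\nu\le2$ for $j\ge0$.

If $\rho=0$, take $f_\nu=\lambda g_{\tau^\nu}$, with a constant $\lambda>0$ small enough to make the Hölder constants at most $L$. By Lemma 2 and (2), $V_i(f_\nu)\asymp2^{-\alpha_\nu i}$ uniformly in $i\ge0$ and $n$. The two functions agree at the design points, so this case is complete.

Assume from now on that $\rho>0$. The operator $G$ multiplies the sequence $(2^{-aj})$ by a number $\Gamma(a)$, which is positive and smooth in $a$. Our target for the mean oscillations under $\nu=1$ is

$$T_i=\Gamma(\alpha_1)2^{-\alpha_1i+\delta m}.$$

For large $n$ we have $m\le J-R$. Hence $(G\tau^1)_i=\Gamma(\alpha)2^{-\alpha i}$ for $i\le m$, and $(G\tau^1)_i=T_i$ for $i>J+R$.

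For $m<i\le J+R$, put $b_i=T_i-(G\tau^1)_i$, and put $b_i=0$ otherwise. In this range both terms equal $\Gamma(\alpha)2^{-\alpha i}[1+O\{\delta(i-m)\}]$, so

$$|b_i|\le C\delta(i-m)2^{-\alpha i},\qquad m<i\le J+R. \tag{19}$$

*Step 3: hiding the differences $b_i$.* Let $\kappa=\rho/\{4(\alpha+\rho)\}$, and fix a power of two $q\ge8/\kappa$. Let $l_*$ be the least integer with

$$n2^{-(2\beta+1)l_*}/\sigma^2\le(\kappa/2)\log n,$$

so that $2^{-\beta l_*}\asymp a_n$. For each $i$ with $b_i\ne0$, define

$$l_i=\max(l_*,\,i+\lceil\kappa J\rceil),\qquad N_i=\lceil2^{i+\beta l_i}|b_i|\rceil,\qquad H_i=2^i|b_i|/N_i\le2^{-\beta l_i}.$$

Sums over $i$ below run over these levels.

For each such $i$ we use $N_i$ cells of level $i-q$, called *units*. Place all units consecutively to the right of $1/2$, in order of decreasing length, so that each is a dyadic interval. By (19), their total length is at most

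$$2^q\sum_i(|b_i|2^{\beta l_i}+2^{-i})\le C\delta2^{-\alpha m}/a_n+C\delta J^2n^{\kappa\beta}+2^{q-m}.$$

The first term is at most $Cc_0$ by (13). The second tends to zero, because $r_n=(\log n/n)^{4\kappa\beta/(2\beta+1)}$ and $2\beta+1<3$. The third also tends to zero. Fix $c_0$ so small that the units fit into $[1/2,1]$ for large $n$.

Define $h_0$ and $h_1$ by applying Lemma 3 independently on each unit, with parameters $i,l_i,H_i$. If $b_i>0$, use the even version in $h_0$ and the odd version in $h_1$. If $b_i<0$, reverse the choice.

A $j$-cell that is not contained in a unit consists of whole units and a set on which $h_\nu=0$. Its oscillation is the largest height among those units, or zero if there are none. It thus depends neither on $\nu$ nor on the randomization. The other $j$-cells make up whole units, and Lemma 3(i) applies to them. Consequently $w_j=V_j(h_0)$ is nonrandom, and

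$$V_j(h_1)=w_j+b_j,\qquad j\ge0. \tag{20}$$

For large $n$ we have $l_i\le3J$. Each tent is therefore Hölder with exponent $\beta+\delta$ and constant at most $2\cdot2^{\delta l_i}\le16$. The same holds for $h_\nu$, which is the pointwise maximum of its tents.

*Step 4: cancelling the common part $w_j$.* The units with a given $i$ fill an interval of length $N_i2^{q-i}$. Their contribution to $V_j$ is thus at most

$$H_i(N_i2^{q-i}+2^{1-j})=2^q|b_i|+2^{1-j}H_i.$$

By the total variation bound in (2), it is also at most $C2^{-j}N_iH_i=C2^{i-j}|b_i|$. Now $H_i\le Ca_n$, and (19) gives $|b_i|\le C\delta J2^{-\alpha_1i}$. By subadditivity of $V_j$,

$$w_j\le C\sum_i|b_i|\min(1,2^{i-j})+CJa_n2^{-j}\le CJ(\delta+a_n)2^{-\alpha_1j}.$$

Set $w_j=0$ for $j<0$, and let $\xi=-G^{-1}w$. Then $\xi$ is nonrandom and $\|\xi\|\to0$. For large $n$, both sequences $\tau^\nu+\xi$ therefore satisfy (18). Define

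$$f_\nu=\lambda(g_{\tau^\nu+\xi}+h_\nu).$$

By Lemma 2(ii) and Step 3, we can choose a constant $\lambda\in(0,1]$ so that $f_\nu$ satisfies (4) with exponent $\beta+\nu\delta$ and constant $L$.

The two summands of $f_\nu$ are supported in different halves of $[0,1]$, so their contributions to $V_i$ add for $i\ge1$. For $i\ge j_0+R$, Lemma 2(i) and (20) give

$$V_i(f_0)=\lambda\Gamma(\alpha)2^{-\alpha i},\qquad V_i(f_1)=\begin{cases}\lambda\Gamma(\alpha)2^{-\alpha i},&i\le m,\\ \lambda T_i,&i>m.\end{cases}$$

For $j_0+R\le i\le m$, the inequality $\delta\le2^{-\rho m}$ yields

$$|\log_2V_i(f_1)-\log_2(\lambda T_i)|\le C\delta(m-i+1)\le C2^{-\rho i}.$$

For the finitely many $i<j_0+R$, (2) bounds $V_i(f_\nu)$ above and away from zero, uniformly in $n$. The intercepts $\log_2\{\lambda\Gamma(\alpha_\nu)\}+\nu\delta m$ are bounded. Hence every realization of $f_\nu$ satisfies (5) with exponent $\alpha_\nu$, once $M$ exceeds a constant $M_0$.

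*Step 5: distance between the laws.* By Lemma 2(iii), the two functions $g_{\tau^\nu+\xi}$ agree at the design points and can be subtracted from the data. What remains is independent across units.

For each unit, $2^{i-l_i}\le n^{-\kappa}$ and $\exp(n2^{-l_i}\lambda^2H_i^2/\sigma^2)\le n^{\kappa/2}$. By Lemma 3(ii), the two laws on that unit are at distance at most $Cn^{-\kappa q/4}\le Cn^{-2}$. Every unit has length at least $2^{-J-R}$, so there are at most $2^Rn$ of them. Therefore $\|P_0-P_1\|_1\le C/n$. □

## 6 Examples

The first example shows that (5) with $\rho>0$ holds for a familiar fractal. Let $\Lambda$ be the periodic extension of the tent of height 1 on $[0,1]$, and consider the Takagi–Landsberg function

$$f(x)=\sum_{j\ge0}2^{-\alpha j}\Lambda(2^jx),\qquad0<\alpha<1.$$

It satisfies (4) with $\beta=\alpha$. On each $j$-cell it is the sum of an affine function and a copy of $f$ scaled by $2^{-\alpha j}$. The slope of the affine part is determined by the binary digits of the cell. Treating these as independent fair signs $s_p$, as in Han and Schied (2021), we find

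$$2^{\alpha j}V_j(f)=E\,\Phi\Big(2\sum_{p=1}^js_p2^{-(1-\alpha)p}\Big),$$

where $\Phi(z)$ is the oscillation of $f(x)+zx$ on $[0,1]$.

The function $\Phi$ is 1-Lipschitz. It is at least 1, since $f(0)=f(1)=0$ and $f(1/2)=1$. So the right side is within $C2^{-(1-\alpha)j}$ of a positive limit, and $f\in\mathcal F(\alpha,\alpha,1-\alpha)$ for suitable $L$ and $M$. Theorem 2(c) recovers the dimension with error of order at most

$$(\log n/n)^{\alpha(1-\alpha)/(2\alpha+1)}.$$

For dimension $3/2$ this is $(\log n/n)^{1/8}$.

The second example separates Theorem 1 from (10). Take integers $1\le p_1<p_2<\cdots$. Let $v_j$ have a tent of height $2^{-j/2}$ on the leftmost $p_j$-cell of every $j$-cell, and put

$$f=\sum_{j\ge1}v_j. \tag{21}$$

On the base of a tent of $v_j$ the earlier terms are affine, and the later terms vanish at its endpoints and midpoint. Hence $V_j(f)\ge2^{-j/2}$. In the other direction,

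$$V_j(f)\le2^{-j}\sum_{i\le j}\mathrm{TV}(v_i)+\sum_{i>j}2^{-i/2}\le C2^{-j/2}.$$

Thus $\Delta(f)=3/2$ for every choice of $(p_j)$.

Now take $p_j=2j$. Then

$$|f(x)-f(x')|\le\sum_j2^{-j/2}\min(1,2^{2j+1}|x-x'|)\le C|x-x'|^{1/4}.$$

So $f\in\mathcal F(1/2,1/4,0)$, and Theorems 1(a) and 2(a) apply. However, (7) and the bound $\sum_k|\psi_{i,k}|\le C2^{i/2}$ give

$$2^{i/2}\sum_k|\theta_{i,k}|\le C\sum_j\min\{\mathrm{TV}(v_j),\,2^i\langle v_j,1\rangle\}\le C\sum_j2^{j/2}\min(1,2^{i-2j})\le C2^{i/4}.$$

The same calculation with integrals shows that (8) fails. By Lemma 1(i), the statistic in (10) is at most $5/4+o_p(1)$ whenever $j_n/\log J\to\infty$. For this function the coefficient sums give the wrong dimension, while the graph of the same estimate gives the right one.

The series (21) also shows that continuity alone is not enough for any method.

**Proposition 1.** *In model (9), no sequence of estimators converges in probability to $\Delta(f)$ for every continuous $f$ whose box dimension exists.*

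*Proof.* Suppose that $\tilde\Delta_n$ does. Set $p_1=1$. Given $p_1,\dots,p_j$, the function $v_1+\dots+v_j$ is piecewise linear and has dimension 1. Choose a sample size $n_j>n_{j-1}$ at which $P(\tilde\Delta_{n_j}<5/4)>1/2$ under this function. Then choose $p_{j+1}>\max(p_j,\log_2n_j)$.

The resulting function (21) agrees with $v_1+\dots+v_j$ on the design of size $n_j$. Hence $P_f(\tilde\Delta_{n_j}<5/4)>1/2$ for all $j$, although $\Delta(f)=3/2$. □

## 7 Discussion

For nonsmooth functionals such as the $L^1$ norm, polynomial approximation improves on substituting a function estimate by logarithmic factors (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011). Theorem 3 shows that no such gain is available for box dimension over the classes studied here. Lemma 3 plays the part that moment matching plays in those papers: any $q-1$ groups of slots have the same joint law under both hypotheses. In addition, it keeps every $V_j$ nonrandom, which allows (5) to be met for arbitrarily large $\rho$.

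Theorems 1(a) and 2 use the wavelet estimate only through the bound $\|\hat f-f\|_\infty\le Ca_n$. They therefore hold for any other wavelet family, boundary correction or error distribution for which that bound is available.

Several questions remain. Condition (5) with $\rho>0$ refers to the dyadic grid, and a function that is self-affine in another base may satisfy it only with $\rho=0$. Classes defined by the speed of convergence in (8) are different from ours, and we have not determined their minimax rates. We also do not know whether one estimator can adapt to $\beta$ and $\rho$ together when $\beta<\alpha$ is allowed, or what the sharp constants are.

## References

Cai, T. T. and Low, M. G. (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., **39**, 1012-1041.

Cholaquidis, A., Cuevas, A. and Pateiro-López, B. (2024) On consistent estimation of dimension values. arXiv:2412.13898.

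Cont, R. and Das, P. (2026) Measuring the roughness of a signal. arXiv:2610.05457.

Donoho, D. L. and Johnstone, I. M. (1994) Ideal spatial adaptation by wavelet shrinkage. Biometrika, **81**, 425-455.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995) Wavelet shrinkage: asymptopia? (with discussion). J. Roy. Statist. Soc. B, **57**, 301-369.

Dubuc, B., Quiniou, J. F., Roques-Carmes, C., Tricot, C. and Zucker, S. W. (1989) Evaluating the fractal dimension of profiles. Phys. Rev. A, **39**, 1500-1512.

Falconer, K. (1990) Fractal Geometry: Mathematical Foundations and Applications. Chichester: Wiley.

Gloter, A. and Hoffmann, M. (2007) Estimation of the Hurst parameter from discrete noisy data. Ann. Statist., **35**, 1947-1974.

Gneiting, T., Ševčíková, H. and Percival, D. B. (2012) Estimators of fractal dimension: assessing the roughness of time series and spatial data. Statist. Sci., **27**, 247-277.

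Hall, P. and Wood, A. (1993) On the performance of box-counting estimators of fractal dimension. Biometrika, **80**, 246-252.

Han, X. and Schied, A. (2021) The roughness exponent and its model-free estimation. arXiv:2111.10301.

Ingster, Yu. I. (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives, I-III. Math. Methods Statist., **2**.

Jaffard, S. (1998) Sur la dimension de boîte des graphes. C. R. Acad. Sci. Paris Sér. I, **326**, 555-560.

Kamont, A. and Wolnik, B. (1999) Wavelet expansions and fractal dimensions. Constr. Approx., **15**, 97-108.

Lepski, O. V. (1990) On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., **35**, 454-466.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, **113**, 221-253.

Naor, M. and Shamir, A. (1995) Visual cryptography. In Advances in Cryptology: EUROCRYPT '94, Lecture Notes in Computer Science **950**, pp. 1-12. Berlin: Springer.

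Sahai, A. and Vadhan, S. (2003) A complete problem for statistical zero knowledge. J. ACM, **50**, 196-249.

Wang, Y. (1997) Fractal function estimation via wavelet shrinkage. J. Roy. Statist. Soc. B, **59**, 603-613.
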